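# A Short Proof of Local Convergence for the Mean-Field Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldesoukey, Chen and Halder compute mean-field Schrödinger bridges by a nested Sinkhorn-type iteration and prove that it converges locally in the Hilbert metric. We give a shorter, elementary proof of their three convergence theorems. We compare two potentials only at a point where their weighted difference is largest. There the gradients agree, so the nonlinear terms cancel, and the nonlocal term is controlled by the value at that point. One calculus lemma then covers both loops and both time directions. The contraction constants improve, and one smallness condition on the interaction disappears.

## I. Introduction

**The problem.** Consider a large population of agents in $\mathbb R^d$, driven by noise of strength $\sigma>0$ and a feedback control $u$, and coupled through a pair potential $\sigma^2W$. We assume:

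- **A1** $W\in C^2(\mathbb R^d)$;
- **A2** $W$ is even;
- **A3** the Hessian of $W$ is bounded above.

The population density evolves by

$$\partial_tp_t+\nabla\cdot\big(p_t(\sigma u_t-\sigma^2\nabla W*p_t)\big)=\tfrac{\sigma^2}{2}\Delta p_t. \tag{1}$$

The *mean-field Schrödinger bridge* (MFSB) minimizes $\frac12\int_0^1\!\int|u_t|^2p_t\,dx\,dt$ subject to (1) and to prescribed densities $p_0=p_{\rm in}$, $p_1=p_{\rm fin}$. Our subject is the convergence of the algorithm proposed in [1] for this problem.

**Related works.** Backhoff et al. [2] derived the optimality conditions for the MFSB. Eldesoukey, Chen and Halder [1] turned them into a generalized Sinkhorn algorithm and proved its local convergence [1, Theorems 1–3]. Related schemes for kinetic models appear in [3], [4]. We know of no other proof of the theorems in [1].

We keep two ideas from [1]: splitting the density update into three factors, and integrating the nonlocal term by parts. Lemma 1 below adapts the textbook proof of the weak maximum principle [5, Ch. II], in the spirit of Hamilton's device of differentiating at a spatial maximum [6]. Similar estimates are standard for Hamilton–Jacobi–Bellman (HJB) equations; see, e.g., [7, Theorem A.3]. A linear bound of the $L^1$ distance by the Hilbert metric is due to Atar and Zeitouni [8, Lemma 1], and the sharp bound to Cohen and Fausti [9]. We prove the versions we need.

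**Motivation.** The proof in [1] derives, separately for each loop, a linear parabolic equation for the difference of two potentials. It then applies the a priori estimate [5, Theorem 2.10]. For the outer loop, it also absorbs the nonlocal term under a smallness condition, and linearizes a cited exponential inequality on a ball. These steps lengthen the argument and enlarge the constants.

**Contributions.**

- We replace these steps by one pointwise lemma and a one-line inequality (Sec. III-C). No PDE estimate is quoted.
- We recover Theorems 1–3 of [1]. The outer constant improves by a factor of at least $e^{2r}$, where $r$ is the radius of the neighborhood, and the intermediate constant by a factor of $e$.
- Our estimates use the hypotheses only for the two trajectories being compared. This matters because two hypotheses of [1] cannot hold on an entire Hilbert ball, as explained at the end.

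## II. Conditions for Optimality

For a function $v$ of $(t,x)$ and functions $f,h$ of $x$, set

$$
\begin{aligned}
\mathcal H^\pm v&:=\pm\partial_tv+\tfrac{\sigma^2}{2}\big(\Delta v+|\nabla v|^2\big),\\
I(f,h)(x)&:=\int\langle\nabla f(y),\nabla W(x-y)\rangle\,h(y)\,dy,\\
N(f,h)&:=\langle\nabla f,\nabla W*h\rangle-I(f,h).
\end{aligned}
$$

Both $I$ and $N$ are bilinear. By [2], in the normalization of [1, Proposition 1], a smooth minimizer with positive density has the form

$$u_t=\sigma\nabla\psi_t,\qquad p_t=\exp(\psi_t+\phi_t-2W*p_t), \tag{2}$$

where the potentials solve the HJB equations

$$\mathcal H^+\psi=\sigma^2N(\psi_t,p_t),\qquad \mathcal H^-\phi=\sigma^2N(\phi_t,p_t). \tag{3}$$

This result explains the algorithm but is not used in our proofs.

## III. The Schrödinger System and its Iterative Solution

### A. Hopf–Cole Transform

Freezing $p$ and the potential inside $I$ turns (3) into

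$$\mathcal H^\pm v=\sigma^2\langle\nabla v_t,\nabla W*p_t\rangle-\sigma^2I(f_t,p_t), \tag{4}$$

where $f$ is the frozen potential. Since $e^v\mathcal H^\pm v=\pm\partial_te^v+\frac{\sigma^2}{2}\Delta e^v$, these equations are linear in $e^v$. They are the backward and forward Kolmogorov equations (11a) and (11c) of [1]. The algorithm therefore works with the pair $\boldsymbol\varphi=(\varphi,\hat\varphi)=(e^\psi,e^\phi)$.

### B. Generalized Sinkhorn Algorithm

The algorithm runs on a compact domain $\Omega$, the closure of a bounded open set $\Omega^\circ$ whose boundary $\partial\Omega$ has measure zero. From now on, spatial integrals are over $\Omega$. Let $\mathcal A$ be the set of trajectories $(f_t)_{t\in[0,1]}$ of positive functions with $\log f_t\in L^\infty(\Omega)$. Let $\mathcal S\subset\mathcal A$ consist of the trajectories of probability densities. There are three nested loops.

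1. *Innermost loop.* Given $p$ and $\boldsymbol\varphi$, a Sinkhorn recursion matches the endpoint densities and returns $\mathcal G_p(\boldsymbol\varphi)=(\varphi^+,\hat\varphi^+)$. The function $\log\varphi^+$ solves (4) with sign $+$ and $f=\log\varphi$. The function $\log\hat\varphi^+$ solves (4) with sign $-$ and $f=\log\hat\varphi$.

2. *Intermediate loop.* Iterate $\boldsymbol\varphi^{j+1}(p)=\mathcal G_p(\boldsymbol\varphi^j(p))$ to a fixed point $\boldsymbol\varphi^\star(p)=(e^{\psi^\star(p)},e^{\phi^\star(p)})$. Its potentials solve (3) for the given $p$.

3. *Outer loop.* Set $p^{(k+1)}=\mathcal C(p^{(k)})$, where
$$\log\mathcal C(p)_t=\psi_t^\star(p)+\phi_t^\star(p)-2W*p_t-\log\alpha_t(p) \tag{5}$$
and the constant $\alpha_t(p)$ normalizes the mass to one. The next intermediate loop starts from $\boldsymbol\varphi^0(p^{(k+1)})=\boldsymbol\varphi^\star(p^{(k)})$.

We work in the framework of the proofs in [1]. Inner loops are run to their limits, and the maps above are taken to be defined where they are used. The outputs of $\mathcal G_p$ are classical solutions: their logarithms are continuous on $[0,1]\times\Omega$ and $C^{1,2}$ on $(0,1)\times\Omega^\circ$. Each component has Dirichlet data on $\partial\Omega$ that do not depend on $p$ or on the input. This last condition is imposed in [1] after its equations (25) and (30).

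### C. Convergence Analysis

Write $\operatorname{osc}h=\operatorname{ess\,sup}h-\operatorname{ess\,inf}h$. This seminorm vanishes on constants and is at most $2\|h\|_\infty$. The Hilbert metric is $d_H(f,g)=\operatorname{osc}\log(f/g)$. For trajectories and pairs of trajectories, put

$$d_H^{\mathcal S}(p,q)=\sup_td_H(p_t,q_t),\qquad d_H^\oplus(\boldsymbol\varphi,\boldsymbol\mu)=\sup_t\max\{d_H(\varphi_t,\mu_t),\,d_H(\hat\varphi_t,\hat\mu_t)\}.$$

Let $B_r(p^\star)\subset\mathcal S$ be the closed ball of radius $r$ about $p^\star$. Let $V_\rho^p\subset\mathcal A\times\mathcal A$ be the closed ball of radius $\rho=\rho(p)$ about $\boldsymbol\varphi^\star(p)$. We keep the labels of [1] for the hypotheses, and assume throughout:

- **B1** $W$, $\nabla W$ and $\Delta W$ are bounded.

We need two elementary inequalities. First, let $f,g$ be positive probability densities, so that $m:=\operatorname{ess\,inf}f/g\le1\le M:=\operatorname{ess\,sup}f/g$. Then

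$$\|f-g\|_1=\int f\big(1-\tfrac gf\big)_++\int g\big(1-\tfrac fg\big)_+\le\big(1-\tfrac1M\big)+(1-m)\le\log\tfrac Mm=d_H(f,g). \tag{6}$$

Second, let $h\in C(\Omega)\cap C^1(\Omega^\circ)$ vanish on $\partial\Omega$, let $g$ be a bounded probability density, and let both have integrable gradients. Integration by parts gives

$$
\begin{aligned}
|I(h,g)(x)|&=\Big|\int h(y)\big[g(y)\Delta W(x-y)-\langle\nabla g(y),\nabla W(x-y)\rangle\big]dy\Big|\\
&\le\big(\|\Delta W\|_\infty+\|\nabla g\|_1\|\nabla W\|_\infty\big)\|h\|_\infty .
\end{aligned}\tag{7}
$$

(If $\partial\Omega$ is not smooth, integrate by parts with the compactly supported Lipschitz function $\operatorname{sign}(h)(|h|-\varepsilon)_+$ and let $\varepsilon\downarrow0$.)

The following lemma is our only estimate for solutions of a PDE. Its hypothesis concerns only the points where two gradients agree.

**Lemma 1.** *Let $v,w$ be continuous on $[0,1]\times\Omega$, of class $C^{1,2}$ on $(0,1)\times\Omega^\circ$, and equal on $[0,1]\times\partial\Omega$. Put $\gamma=v-w$. Suppose that, for some $A,\kappa\ge0$,*

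$$|\mathcal H^+v-\mathcal H^+w|(t,x)\le A+\kappa\|\gamma_t\|_\infty \tag{8}$$

*at every $(t,x)\in(0,1)\times\Omega^\circ$ with $\nabla\gamma_t(x)=0$. Then*

$$\sup_td_H(e^{v_t},e^{w_t})\le2e^\kappa\big(\|\gamma_1\|_\infty+A\big).$$

*The same holds with $\mathcal H^-$ and $\gamma_0$ in place of $\mathcal H^+$ and $\gamma_1$.*

*Proof.* Fix $s\in(0,1)$ and $K>e^\kappa A$. Let $(t,x)$ maximize

$$\Phi(t,x)=e^{\kappa t}|\gamma_t(x)|+Kt$$

over $[s,1]\times\Omega$, and suppose that $t<1$. Since $\Phi(1,\cdot)\ge K>Kt$, we have $\gamma_t(x)\ne0$, so $x\in\Omega^\circ$. After exchanging $v$ and $w$ if necessary, $\gamma_t(x)=\|\gamma_t\|_\infty>0$.

At $(t,x)$ we then have $\nabla v=\nabla w$ and $\Delta\gamma\le0$, so (8) gives $\partial_t\gamma\ge-A-\kappa\gamma$. Hence

$$\partial_t\Phi=e^{\kappa t}(\partial_t\gamma+\kappa\gamma)+K\ge K-e^\kappa A>0,$$

which contradicts maximality. Thus $t=1$, and $\|\gamma_s\|_\infty\le\max\Phi=e^\kappa\|\gamma_1\|_\infty+K$.

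Let $K\downarrow e^\kappa A$, extend to $s=0,1$ by continuity, and use $\operatorname{osc}\gamma_s\le2\|\gamma_s\|_\infty$. The substitution $t\mapsto1-t$ gives the statement for $\mathcal H^-$. ∎

We now treat the outer loop, the intermediate loop and the whole algorithm, in that order. For an ordered pair $(p,q)$ in $\mathcal S$, with $\delta:=\sup_t\|p_t-q_t\|_1$, the outer hypotheses are:

- **B2** $\sup_t\|\nabla\psi_t^\star\|_\infty\le a_1$ and $\sup_t\|\nabla\phi_t^\star\|_\infty\le a_2$, at both $p$ and $q$;
- **B3** $\|\psi_1^\star(p)-\psi_1^\star(q)\|_\infty\le c_1\delta$ and $\|\phi_0^\star(p)-\phi_0^\star(q)\|_\infty\le c_2\delta$;
- **B4** $\sup_t\|\nabla q_t\|_1\le a_3$.

**Theorem 1.** *Put $\kappa=\sigma^2(\|\Delta W\|_\infty+a_3\|\nabla W\|_\infty)$ and*

$$\lambda_0=4\|W\|_\infty+2e^\kappa\big(c_1+c_2+2\sigma^2(a_1+a_2)\|\nabla W\|_\infty\big).$$

*(a) If $(p,q)$ satisfies B2–B4, then*

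$$\max\Big\{d_H^{\mathcal S}\big(\mathcal C(p),\mathcal C(q)\big),\ d_H^\oplus\big(\boldsymbol\varphi^\star(p),\boldsymbol\varphi^\star(q)\big)\Big\}\le\lambda_0\,d_H^{\mathcal S}(p,q). \tag{9}$$

*(b) Let $\mathcal C(p^\star)=p^\star$ and $\lambda_0<1$. Suppose that $(p,p^\star)$ satisfies B2–B4 for every $p\in B_r(p^\star)$. Then $d_H^{\mathcal S}(p^{(k)},p^\star)\le\lambda_0^kr$ whenever $p^{(0)}\in B_r(p^\star)$, and $\mathcal C$ has no other fixed point in this ball.*

*Proof.* (a) Let $v=\psi^\star(p)$, $w=\psi^\star(q)$ and $\gamma=v-w$. By (3) and bilinearity,

$$\mathcal H^+v-\mathcal H^+w=\sigma^2N(v_t,p_t-q_t)+\sigma^2N(\gamma_t,q_t).$$

The first term has modulus at most $2\sigma^2a_1\|\nabla W\|_\infty\delta$. Where $\nabla\gamma_t=0$, the second equals $-\sigma^2I(\gamma_t,q_t)$, which has modulus at most $\kappa\|\gamma_t\|_\infty$ by (7). Lemma 1 and B3 give

$$\operatorname{osc}\big(\psi_t^\star(p)-\psi_t^\star(q)\big)\le2e^\kappa\big(c_1+2\sigma^2a_1\|\nabla W\|_\infty\big)\delta.$$

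The $\mathcal H^-$ case gives the same bound for $\phi^\star$, with $c_2,a_2$ in place of $c_1,a_1$. Also $\operatorname{osc}(2W*(p_t-q_t))\le4\|W\|_\infty\delta$. These three bounds add up to $\lambda_0\delta$, so (9) follows from (5) and (6).

(b) By (9) with $q=p^\star$, the map $\mathcal C$ multiplies the distance from a point of the ball to $p^\star$ by at most $\lambda_0<1$. The iterates therefore stay in the ball and obey the stated bound. A fixed point in the ball is at distance zero from $p^\star$, so it equals $p^\star$ by (6). ∎

Next fix $p\in\mathcal S$. Consider inputs $\boldsymbol\varphi,\boldsymbol\mu$ of $\mathcal G_p$, with outputs $(\varphi^+,\hat\varphi^+)$ and $(\mu^+,\hat\mu^+)$, and put $D:=d_H^\oplus(\boldsymbol\varphi,\boldsymbol\mu)$. The intermediate hypotheses, whose constants may depend on $p$, are:

- **H1** $\|\log(\varphi_1^+/\mu_1^+)\|_\infty\le m_1D$ and $\|\log(\hat\varphi_0^+/\hat\mu_0^+)\|_\infty\le m_2D$;
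- **H2** $\sup_t\|\nabla\log(\varphi_t/\mu_t)\|_\infty\le m_3D$ and $\sup_t\|\nabla\log(\hat\varphi_t/\hat\mu_t)\|_\infty\le m_4D$.

**Theorem 2.** *Put*

$$\theta_p=2\max\big\{m_1+\sigma^2m_3\|\nabla W\|_\infty,\ m_2+\sigma^2m_4\|\nabla W\|_\infty\big\}.$$

*(a) If $(\boldsymbol\varphi,\boldsymbol\mu)$ satisfies H1–H2, then $d_H^\oplus(\mathcal G_p(\boldsymbol\varphi),\mathcal G_p(\boldsymbol\mu))\le\theta_p\,d_H^\oplus(\boldsymbol\varphi,\boldsymbol\mu)$.*

*(b) Let $\theta_p<1$. Suppose that $(\boldsymbol\varphi,\boldsymbol\varphi^\star(p))$ satisfies H1–H2 for every $\boldsymbol\varphi\in V_\rho^p$. Then, whenever $\boldsymbol\varphi^0(p)\in V_\rho^p$,*

$$d_H^\oplus\big(\boldsymbol\varphi^j(p),\boldsymbol\varphi^\star(p)\big)\le\theta_p^j\,d_H^\oplus\big(\boldsymbol\varphi^0(p),\boldsymbol\varphi^\star(p)\big). \tag{10}$$

*The logarithms converge uniformly, so no scaling ambiguity remains, and $\mathcal G_p$ has no other fixed point in $V_\rho^p$.*

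*Proof.* (a) Let $v=\log\varphi^+$ and $w=\log\mu^+$. Where $\nabla v=\nabla w$, the drift terms in (4) cancel, leaving

$$|\mathcal H^+v-\mathcal H^+w|=\sigma^2\big|I(\log(\varphi_t/\mu_t),p_t)\big|\le\sigma^2m_3\|\nabla W\|_\infty D.$$

Apply Lemma 1 with $\kappa=0$, and then H1. The $\mathcal H^-$ case bounds the second component, with $m_2,m_4$ in place of $m_1,m_3$.

(b) Iterating (a) with $\boldsymbol\mu=\boldsymbol\varphi^\star(p)$ gives (10). The logarithms of two outputs agree on $\partial\Omega$, so the supremum norm of their difference is at most its oscillation. This gives uniform convergence. Uniqueness follows by starting the iteration at any fixed point in $V_\rho^p$. ∎

**Theorem 3.** *Assume the hypotheses of Theorem 1(b), and those of Theorem 2(b) for each $p\in B_r(p^\star)$. Let $p^{(0)}\in B_r(p^\star)$, and let $\boldsymbol\varphi^0(p^{(k)})\in V_\rho^{p^{(k)}}$ for all $k$. Then every intermediate loop converges, and for all $k\ge1$ and $j\ge0$,*

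$$d_H^{\mathcal S}(p^{(k)},p^\star)\le\lambda_0^kr,\qquad d_H^\oplus\big(\boldsymbol\varphi^j(p^{(k)}),\boldsymbol\varphi^\star(p^\star)\big)\le3\lambda_0^kr.$$

*The limit $(p^\star,\boldsymbol\varphi^\star(p^\star))$ is the only fixed point of the algorithm in $B_r(p^\star)\times V_\rho^{p^\star}$.*

*Proof.* Theorems 1(b) and 2(b) give every assertion except the second bound. By (9),

$$\varepsilon_k:=d_H^\oplus\big(\boldsymbol\varphi^\star(p^{(k)}),\boldsymbol\varphi^\star(p^\star)\big)\le\lambda_0^{k+1}r.$$

The $k$th intermediate loop starts at $\boldsymbol\varphi^\star(p^{(k-1)})$, which is within $\varepsilon_{k-1}+\varepsilon_k$ of its limit $\boldsymbol\varphi^\star(p^{(k)})$. By (10), its iterates stay that close. Their distance to $\boldsymbol\varphi^\star(p^\star)$ is thus at most $\varepsilon_{k-1}+2\varepsilon_k\le3\lambda_0^kr$. ∎

**Recovering the theorems of [1].** In [1], one writes $W=\beta\overline W$, and our $\kappa$ is the quantity $\sigma^2\beta Z$. Theorem 1 there assumes B2–B4 for all pairs in $B_r(p^\star)$, together with $\kappa<1/e$ and

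$$\lambda=e^{2r}\Big[4\|W\|_\infty+\frac{2e}{1-e\kappa}\big(c_1+c_2+2\sigma^2(a_1+a_2)\|\nabla W\|_\infty\big)\Big]<1.$$

Since $e^\kappa\le e\le e/(1-e\kappa)$, we have $\lambda_0\le e^{-2r}\lambda$. Our Theorem 1 therefore gives the asserted $\lambda$-contraction on the ball, convergence and uniqueness.

Theorem 2 of [1] assumes H1–H2 for all pairs in $V_\rho^p$, together with $\Lambda_p<1$, and its constant is $\Lambda_p=e\,\theta_p$. It follows from our Theorem 2. Theorem 3 of [1] assumes both sets of hypotheses, $\sup_p\Lambda_p<1$, and the same initialization as ours. It follows from our Theorem 3.

**On the hypotheses.** Read literally, the requirement in [1] that B4 and H2 hold throughout a Hilbert ball cannot be met. Take a nonzero smooth bump $0\le\chi\le1$ supported in $\Omega^\circ$. Multiply $p^\star$ (and renormalize), or $\varphi^\star(p)$, by $\exp(\varepsilon\chi(x)\sin\omega x_1)$. The trajectory moves by at most $2\varepsilon$ in the Hilbert metric, while the gradient norms in B4 and H2 diverge as $\omega\to\infty$.

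Our proofs do not exploit this. Parts (a) concern single pairs, so all the results hold when the balls are restricted to any class of trajectories that contains the fixed points and is preserved by the maps. Both hypotheses can also be avoided.

- *B4.* Theorem 1(b) uses B4 only at $p^\star$. Differentiating (5) shows that, under B2, every $\mathcal C(p)$ satisfies the bound in B4 with $a_3=a_1+a_2+2\|\nabla W\|_\infty$. This includes $p^\star$ and every $p^{(k)}$ with $k\ge1$.
- *H2.* Suppose that $p$ satisfies the bound in B4, and that the two inputs have the regularity and Dirichlet data of outputs, with integrable gradients. Then (7) bounds the term $\sigma^2|I|$ in the proof of Theorem 2 by $\kappa D$. For such inputs, Theorem 2 holds without H2, with constant $2(\max\{m_1,m_2\}+\kappa)$.

As in [1], the existence of the maps and fixed points, and the bounds B2, B3 and H1, remain assumptions. The limit satisfies (2) when $\alpha_t(p^\star)=1$ for all $t$, a condition that [1] also leaves to be checked separately.
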